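# DIAGONAL VERSUS OFF-DIAGONAL SUBGRADIENTS: THE OPTIMAL QUERY COMPLEXITY OF SMOOTH STRONGLY MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient algorithms for equilibrium problems evaluate $\nabla_2f(x,y)$ only at $x=y$, so they see only the associated variational inequality. We show that this restriction has a polynomial cost, and we determine that cost. Let $f$ be $\delta$-strongly monotone and convex in $y$, with $\nabla_2f$ being $c$-Lipschitz in $x$ and $L$-Lipschitz in $y$, where $c\ge2\delta$. When projections are free and the dimension is unrestricted, the optimal number of diagonal evaluations for a small relative error $\varepsilon$ is $\Theta(\delta^{-1}(c+\sqrt{cL})\log(1/\varepsilon))$. A deterministic inertial algorithm attains this bound. No randomized algorithm improves it, even for quadratic bifunctions. Under a structural condition satisfied by quadratic bifunctions and mixed variational inequalities, off-diagonal evaluations lower the optimal number to $\Theta((c/\delta+\sqrt{L/\delta})\log(1/\varepsilon))$. For this class we characterize, up to absolute constants, all sufficient combinations of the two kinds of evaluations. Without the structural condition, the faster rate holds asymptotically whenever $\nabla_2f$ is continuously differentiable. On a class of unconstrained quadratic problems with condition number $\kappa$, the gap is $\kappa$ against $\sqrt\kappa$, up to logarithmic factors.

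**Keywords.** Equilibrium problems, Diagonal subdifferential, Strongly monotone bifunction, Inertial method, Oracle complexity, Fixed point problems.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem of Blum and Oettli [4] is:

$$\text{Find } q\in C\quad\text{such that}\quad f(q,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

An important case is $C=\bigcap_{j=1}^M\operatorname{Fix}T_j$, where the mappings $T_j$ are quasi-nonexpansive.

Subgradient algorithms [9, 19, 21] access $f$ through its diagonal subdifferential $\partial_2f(x,x)$. Khonchaliew, Nimana and Petrot [11] recently combined such a step with inertial extrapolation and a dynamically weighted average of the $T_j$. They proved strong convergence for strongly monotone $f$ with a Lipschitz diagonal subdifferential. They also discussed how the speed depends on the modulus of monotonicity. In their experiments with quadratic bifunctions, inertia helped in some cases and not in others.

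This raises two questions. How much can inertia, or any other device, accelerate an algorithm of this kind? Is the use of the diagonal itself an obstacle? The second question concerns the equilibrium format as a whole. Problem (1.1) has the same solutions as the variational inequality for $\partial_2f(x,x)$, see [10], so it is natural to expect that nothing is lost. Extragradient algorithms such as [20], however, do use $f(x,\cdot)$ away from $x$.

We answer both questions for smooth bifunctions. Suppose that $f$ is $\delta$-strongly monotone and convex in $y$, and that $\nabla_2f$ has Lipschitz constants $c\ge2\delta$ in $x$ and $L$ in $y$. Write $\ell=\log(1/\varepsilon)$, where $\varepsilon\le1/144$ is the relative error. Projections are not counted, and the lower bounds concern sufficiently large dimensions.

1. The optimal number of diagonal queries is $\Theta(\delta^{-1}(c+\sqrt{cL})\,\ell)$.

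2. Assume also condition (A4) below, which covers mixed variational inequalities and quadratic bifunctions. Then $D$ diagonal and $E$ unrestricted queries suffice if and only if, up to absolute constants,
$$\frac{D}{\sqrt{1+L/c}}+E\gtrsim\frac c\delta\,\ell\qquad\text{and}\qquad D+E\gtrsim\sqrt{\frac L\delta}\,\ell$$
(Theorem 3.5). For $c=\sqrt{\delta L}$, leaving the diagonal reduces the cost from $(L/\delta)^{3/4}\ell$ to $(L/\delta)^{1/2}\ell$.

3. Without (A4), the faster rate is attained asymptotically if $\nabla_2f$ is continuously differentiable (Corollary 3.7).

4. On a class of unconstrained quadratic problems with condition number $\kappa$, diagonal methods need $\Theta(\kappa\ell)$ queries. In contrast, $O(\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$ unrestricted queries suffice (Theorem 4.1).

The upper bounds in items 1 and 2 extend to common fixed point sets with a known linear error bound, at the cost of an arbitrarily small additional error (Corollary 3.8).

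We now describe the closest earlier work. Treating the diagonal as a general Lipschitz operator gives the bound $O((c+L)\ell/\delta)$ [18]. For mixed variational inequalities whose two parts can be evaluated *separately*, the bound $O((c/\delta+\sqrt{L/\delta})\ell)$ is known from accelerated splitting and sliding methods [5, 6, 12]. It is also known to be optimal [27]. We do not claim that bound as new. Our algorithm reaches it while making only $O(c\ell/\delta)$ queries off the diagonal, and we prove that this many are needed.

For strongly convex–strongly concave saddle point problems, Wang and Li [25] obtained the term $\sqrt{cL}/\delta$ with extra logarithmic factors. The recent paper [28] shows that their bound is tight up to logarithms, by means of a nonlinear coupling. Kovalev and Gasnikov [13] removed such logarithms when there is a single smoothness constant. Our diagonal upper bound holds for general bifunctions and has no extra logarithm. Our diagonal lower bound holds already for quadratic bifunctions, where leaving the diagonal avoids it.

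Rates of polynomial iterations for linear systems can be studied through spectra and numerical ranges [2, 8]. Our lower bounds cover arbitrary randomized algorithms and mixtures of queries. Finally, Shugart and Altschuler [22] proved that quadratic min-max problems are easier than the corresponding variational inequalities by a constant factor. To our knowledge, no polynomial separation between equilibrium problems and their variational inequalities has been established before.

Section 2 contains the query model and auxiliary lemmas. Section 3 presents the algorithm and the matching bounds. Section 4 gives the almost quadratic gap, and Section 5 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection and $N_C$ for the normal cone. When $f(x,\cdot)$ is differentiable, put
$$g(x,y)=\nabla_2f(x,y),\qquad F(x)=g(x,x).$$

**Definition 2.1.** A *diagonal query* at $x$ returns $F(x)$. An *unrestricted query* at $(x,y)$ returns $g(x,y)$. A *method* chooses its queries adaptively, possibly at random. It knows the constants of the problem class and may project onto $C$ freely. It *solves a class to accuracy $\varepsilon$ with budget $(D,E)$* if, for each problem in the class and each starting point $x^0$, it makes at most $D$ diagonal and $E$ unrestricted queries and returns $\hat x$ such that
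$$\|\hat x-q\|\le\varepsilon\|x^0-q\|$$
with probability at least $1/2$.

Our lower bounds remain valid if an unrestricted query also returns $f(x,y)$ and $\nabla_1f(x,y)$.

**Definition 2.2.** Let $0<\mu\le\Lambda$. An operator $\Phi:H\to H$ is *$(\mu,\Lambda)$-weakly coupled* if $\Phi(u)=\phi(u,u)$, where

- each $\phi(u',\cdot)$ is $\Lambda$-Lipschitz and is the gradient of a $\mu$-strongly convex function;
- each $\phi(\cdot,u)$ is $(\mu/64)$-Lipschitz.

Such an operator is Lipschitz and $(\mu/2)$-strongly monotone. Hence it has a unique *solution*, by which we mean a point $u_*\in C$ with $-\Phi(u_*)\in N_C(u_*)$.

The first lemma shows that Nesterov's inertial method [17], in the form given in [24], tolerates weak coupling.

**Lemma 2.3.** *Let $\Phi$ be $(\mu,\Lambda)$-weakly coupled. Put $N=\lfloor\sqrt{32\Lambda/\mu}\rfloor$ and $\theta_t=2/(t+2)$. Starting from $x_0=p_0\in H$, define*
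$$w_t=(1-\theta_t)x_t+\theta_tp_t,\qquad p_{t+1}=P_C\Big(p_t-\frac{\Phi(w_t)}{\Lambda\theta_t}\Big),\qquad x_{t+1}=(1-\theta_t)x_t+\theta_tp_{t+1}.$$
*Then $\|x_N-u_*\|\le\frac12\|x_0-u_*\|$.*

*Proof.* Let $h$ satisfy $\nabla h=\phi(u_*,\cdot)$ and $h(u_*)=0$. Then
$$h(u)\ge\tfrac\mu2\|u-u_*\|^2\quad(u\in C),\qquad\|\Phi(u)-\nabla h(u)\|\le\tfrac\mu{64}\|u-u_*\|\quad(u\in H).$$
Put $R_t=\|p_t-u_*\|$ and $R=\max_{t\le N}R_t$. Since $w_t$ is a convex combination of $p_0,\dots,p_t$, we have $\|w_t-u_*\|\le R$.

Smoothness and convexity give
$$h(x_{t+1})\le(1-\theta_t)h(x_t)+\theta_t\langle\nabla h(w_t),p_{t+1}-u_*\rangle+\tfrac{\Lambda\theta_t^2}2\|p_{t+1}-p_t\|^2.$$
The projection inequality gives
$$\langle\Phi(w_t),p_{t+1}-u_*\rangle\le\tfrac{\Lambda\theta_t}2\big(R_t^2-R_{t+1}^2-\|p_{t+1}-p_t\|^2\big).$$
Consequently,
$$\frac{h(x_{t+1})}{\theta_t^2}+\frac\Lambda2R_{t+1}^2\le\frac{1-\theta_t}{\theta_t^2}h(x_t)+\frac\Lambda2R_t^2+\frac{\mu R^2}{64\,\theta_t}.$$

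We have $\theta_0=1$. For $t\ge1$ we have $x_t\in C$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. Also, $\sum_{t<N}\theta_t^{-1}=N(N+3)/4\le16\Lambda/\mu$. Summation therefore yields
$$\tfrac{(t+1)^2}4h(x_t)+\tfrac\Lambda2R_t^2\le\tfrac\Lambda2R_0^2+\tfrac\Lambda4R^2,\qquad1\le t\le N.$$
It follows that $R^2\le2R_0^2$, and then
$$\|x_N-u_*\|^2\le\frac{8\Lambda R_0^2}{\mu(N+1)^2}\le\frac{R_0^2}4.\qquad\square$$

We call these $N$ steps a *halving*. The next lemma uses recursive regularization [1, 15] to obtain a small residual without a logarithmic loss.

**Lemma 2.4.** *Let $\Phi$ be $(\mu,\Lambda)$-weakly coupled and let $z\in H$. With at most $90\sqrt{\Lambda/\mu}$ evaluations of $\Phi$, one can compute $u\in C$ and $\nu\in N_C(u)$ such that*
$$\|\Phi(u)+\nu\|\le\tfrac\mu3\|u-z\|.$$

*Proof.* Put $\Phi_0=\Phi$ and $I=\lceil\log_2(\Lambda/\mu)\rceil$. Obtain $x^1$ from $z$ by seven halvings for $\Phi_0$. For $i=1,\dots,I$, define
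$$\Phi_i(x)=\Phi_{i-1}(x)+2^{i-1}\mu(x-x^i),$$
and obtain $x^{i+1}$ from $x^i$ by two halvings for $\Phi_i$. Each $\Phi_i$ is $(2^i\mu,3\Lambda)$-weakly coupled and $3\Lambda$-Lipschitz. Finally, put $\bar x=x^{I+1}$ and
$$u=P_C\big(\bar x-\Phi_I(\bar x)/(3\Lambda)\big),\qquad\nu=3\Lambda(\bar x-u)-\Phi_I(\bar x)\in N_C(u).$$
The number of evaluations is at most
$$7\sqrt{32\Lambda/\mu}+2\sum_{i\ge1}\sqrt{96\Lambda/(2^i\mu)}+1\le90\sqrt{\Lambda/\mu}.$$

Let $x_*^i$ be the solution for $\Phi_i$, and put $d=2^{-7}\|z-u_*\|$. Adding the variational inequalities for $x_*^{i-1}$ and $x_*^i$ and using monotonicity gives $\langle x_*^i-x^i,x_*^i-x_*^{i-1}\rangle\le0$. Hence $\|x_*^i-x^i\|\le\|x_*^{i-1}-x^i\|$. By induction,
$$\|x^{i+1}-x_*^i\|\le4^{-i}d\quad(0\le i\le I),\qquad\|x^{i+1}-x^i\|\le5\cdot4^{-i}d\quad(1\le i\le I).$$

The map that takes $\bar x$ to $u$ is $2$-Lipschitz and fixes $x_*^I$. Thus $\|u-\bar x\|\le3\cdot4^{-I}d$, and $\|u-x^i\|\le10\cdot4^{-i}d$ for $1\le i\le I$. It follows that
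$$\|\Phi(u)+\nu\|\le6\Lambda\|u-\bar x\|+\sum_{i=1}^I2^{i-1}\mu\|u-x^i\|\le23\mu d\le\tfrac\mu5\|z-u_*\|.$$
Strong monotonicity now gives $\|u-u_*\|\le\frac25\|z-u_*\|$. Therefore $\|z-u_*\|\le\frac53\|u-z\|$, which proves the assertion. $\square$

We also need some elementary facts about Toeplitz operators. A *symbol* is a series $\mathsf a(z)=\sum_{i\in\mathbb Z}a_iz^i$ with real, absolutely summable coefficients. It defines an operator on $\ell^2(\mathbb N)$ by
$$(\mathcal T(\mathsf a)x)_j=\sum_ia_ix_{j+i},\qquad j\ge1,$$
where $x_j=0$ for $j\le0$. Writing $X(z)=\sum_jx_jz^{-j}$, we have
$$\langle\mathcal T(\mathsf a)x,x'\rangle=\int_{|z|=1}\mathsf a\,X\,\overline{X'}\tag{2.1}$$
with respect to normalized arc length. Thus bounds on $|\mathsf a|$ and $\operatorname{Re}\mathsf a$ on the circle give the corresponding norm and monotonicity bounds. These bounds pass to finite sections.

Let $V_k=\operatorname{span}\{e_1,\dots,e_k\}$. If $a_i=0$ for $i<-n$, then $\mathcal T(\mathsf a)V_k\subset V_{k+n}$. If $a_i=0$ for $i<-1$ and $\mathsf a(r)=0$ for some $r\in(0,1)$, direct substitution gives
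$$\mathcal T(\mathsf a)q_\infty+a_{-1}e_1=0,\qquad q_\infty=(r^j)_{j\ge1}.\tag{2.2}$$

## 3. Main Results

Let $c\ge2\delta>0$ and $L\ge0$. We use the following conditions, for all $x,x',y,y'\in H$.

- **(A1)** $f(x,x)=0$ and $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$.
- **(A2)** $f(x,\cdot)$ is convex and differentiable.
- **(A3)** $\|g(x,y)-g(x',y')\|\le c\|x-x'\|+L\|y-y'\|$.
- **(A4)** $g(\cdot,y)$ is $\delta$-strongly monotone, and $g(x,\cdot)-g(x',\cdot)$ is $c$-Lipschitz.

**Remark 3.1.** (i) Under (A1)–(A3), we have $f(x,y)\ge\langle F(x),y-x\rangle$. Hence $F$ is $\delta$-strongly monotone, and it is also $(c+L)$-Lipschitz. Problem (1.1) has a unique solution $q$, characterized by $-F(q)\in N_C(q)$. These conditions imply the assumptions made on $f$ in [11].

(ii) Conditions (A1)–(A4) hold for the mixed variational inequality
$$f(x,y)=\langle G(x),y-x\rangle+\psi(y)-\psi(x),$$
if $G$ is $\delta$-strongly monotone and $c$-Lipschitz, and $\psi$ is convex with an $L$-Lipschitz gradient.

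(iii) A *quadratic bifunction* has the form
$$f(x,y)=\langle Ax+By+b,y-x\rangle,$$
where $A$ and $B$ are bounded linear operators and $B$ is symmetric and positive semidefinite. This form is used for Nash–Cournot models and in the experiments of [11]. With $S=2B$ and $G=A-B$, we have
$$g(x,y)=Gx+Sy+b.$$
Conditions (A1)–(A4) hold if $\|S\|\le L$, $\|G\|\le c$ and $\langle Gu,u\rangle\ge\delta\|u\|^2$ for all $u$. We do not require $G$ to be symmetric.

The following algorithm has a *plain* mode and a *corrected* mode.

---

**Algorithm 1. One round of the Inertial Corrected Subgradient Algorithm (ICSA)**

**Initialization.** Given $x\in H$, put $\gamma=64c$, $K=\lceil2\gamma/\delta\rceil$, $z_0=y_0=x$ and $k=0$.

**Step 1.** Put $\alpha_k=1$ in plain mode and $\alpha_k=1/(k+1)$ in corrected mode. Define
$$\pi_k(u)=(1-\alpha_k)y_k+\alpha_ku,\qquad\Delta_k=g(z_k,\pi_k(z_k))-F(\pi_k(z_k)).$$

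**Step 2.** Apply Lemma 2.4, with $z=z_k$, $\mu=\gamma$ and $\Lambda=\gamma+\alpha_kL$, to
$$\Phi_k(u)=F(\pi_k(u))+\Delta_k+\gamma(u-z_k).$$
Denote its output by $(u_k,\nu_k)$.

**Step 3.** Compute
$$v_k=g(u_k,\pi_k(u_k))+\nu_k,\qquad z_{k+1}=z_k-\frac{v_k}\gamma,\qquad y_{k+1}=\frac{ky_k+u_k}{k+1}.$$

**Step 4.** Increase $k$ by one. If $k<K$, return to Step 1. Otherwise output $y_K$.

---

**Remark 3.2.** Step 2 uses only diagonal queries. In plain mode, $\Delta_k=0$ and the entire round stays on the diagonal. In corrected mode, Steps 1 and 3 each make one unrestricted query. The update of $z_k$ is the hybrid proximal extragradient step of [23]. Evaluating the second argument at a running average follows the idea of [6, 14].

**Theorem 3.3.** *Suppose that (A1)–(A3) hold.*

*(i) In plain mode, the ICSA satisfies $\|y_K-q\|\le\frac12\|x-q\|$ and uses $O((c+\sqrt{cL})/\delta)$ diagonal queries.*

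*(ii) If (A4) also holds, the corrected mode satisfies the same inequality. It uses $O(c/\delta+\sqrt{L/\delta})$ diagonal queries and $O(c/\delta)$ unrestricted queries.*

*All implied constants are absolute.*

*Proof.* The representation
$$\phi(u',u)=g(\pi_k(u'),\pi_k(u))+\Delta_k+\gamma(u-z_k)$$
shows that $\Phi_k$ is $(\gamma,\gamma+\alpha_kL)$-weakly coupled. Thus Step 2 is justified.

Put $w=\pi_k(z_k)$ and $w'=\pi_k(u_k)$. Then
$$v_k+\gamma(u_k-z_k)=\Phi_k(u_k)+\nu_k+e,\qquad e=g(u_k,w')-F(w')-\Delta_k.$$
In plain mode, $e=0$. In corrected mode, write
$$\begin{aligned}e={}&[g(u_k,w')-g(z_k,w')]+[g(w,w')-g(w',w')]\\&+\big\{[g(z_k,w')-g(w,w')]-[g(z_k,w)-g(w,w)]\big\}.\end{aligned}$$
Conditions (A3) and (A4) give $\|e\|\le3c\|u_k-z_k\|$. In both modes, therefore,
$$\gamma\|u_k-z_{k+1}\|=\|v_k+\gamma(u_k-z_k)\|\le(\gamma/3+3c)\|u_k-z_k\|\le\gamma\|u_k-z_k\|.$$
Since $v_k=\gamma(z_k-z_{k+1})$, it follows that
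$$\begin{aligned}\langle v_k,u_k-q\rangle&=\tfrac\gamma2\big(\|z_k-q\|^2-\|z_{k+1}-q\|^2+\|u_k-z_{k+1}\|^2-\|u_k-z_k\|^2\big)\\&\le\tfrac\gamma2\big(\|z_k-q\|^2-\|z_{k+1}-q\|^2\big).\end{aligned}\tag{3.1}$$

We next bound the left side from below. Note that $\langle\nu_k,u_k-q\rangle\ge0$.

**Case 1: plain mode.** By Remark 3.1(i),
$$\langle v_k,u_k-q\rangle\ge\langle F(u_k),u_k-q\rangle\ge\delta\|u_k-q\|^2.$$

**Case 2: corrected mode.** Here $\pi_k(u_k)=y_{k+1}$ and
$$u_k-q=(y_{k+1}-q)+k(y_{k+1}-y_k).$$
By (A4) and the convexity of $f(q,\cdot)$,
$$\begin{aligned}\langle v_k,u_k-q\rangle&\ge\delta\|u_k-q\|^2+\langle g(q,y_{k+1}),u_k-q\rangle\\&\ge\delta\|u_k-q\|^2+(k+1)f(q,y_{k+1})-kf(q,y_k).\end{aligned}$$
The last two terms telescope to $Kf(q,y_K)$. This is nonnegative, because $y_K\in C$.

In both cases, summing (3.1) gives $\delta\sum_{k<K}\|u_k-q\|^2\le\frac\gamma2\|x-q\|^2$. Since $y_K$ is the mean of the $u_k$,
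$$\|y_K-q\|^2\le\frac{\gamma}{2\delta K}\|x-q\|^2\le\frac14\|x-q\|^2.$$

Finally, the number of diagonal queries is at most $\sum_{k<K}(1+90\sqrt{1+\alpha_kL/\gamma})$. This is at most $91K\sqrt{1+L/\gamma}$ in plain mode, and at most $91K+180\sqrt{KL/\gamma}$ in corrected mode. The corrected mode makes $2K$ unrestricted queries. Since $K\le129c/\delta$, the proof is complete. $\square$

We turn to lower bounds. The next lemma combines the chain argument of [16, 17] with a random rotation, in the spirit of the block Krylov reduction in [7].

**Lemma 3.4.** *Let $\mathsf s$ and $\mathsf g$ be symbols such that $\mathsf s\ge0$ and $\operatorname{Re}\mathsf g\ge\delta$ on the unit circle. Suppose that $\mathsf s+\mathsf g$ contains no power below $z^{-1}$ and vanishes at some $r\in(0,1)$. Let $n\ge1$. If $E>0$, suppose also that $\mathsf s$ and $\mathsf g$ contain only powers $z^i$ with $|i|\le n$.*

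*Consider the unconstrained quadratic problems whose pairs $(S,G)$ are orthogonal conjugates of direct sums of copies of a finite section of $(\mathcal T(\mathsf s),\mathcal T(\mathsf g))$. There is a dimension $d$ such that any method solving these problems on $\mathbb R^d$ to accuracy $\varepsilon$ with budget $(D,E)$ satisfies*
$$r^{1+D+nE}<2\varepsilon.$$

*Proof.* Put $k=1+D+nE$, and let $a_{-1}$ be the coefficient of $z^{-1}$ in $\mathsf s+\mathsf g$. Let $S_p,G_p$ be the $p\times p$ sections, and let $q_p$ solve
$$(S_p+G_p)q_p+a_{-1}e_1=0.$$
The operator $\mathcal T(\mathsf s+\mathsf g)$ is bounded and coercive. By (2.2) and Céa's lemma, $q_p\to q_\infty$. The component of $q_\infty$ orthogonal to $V_k$ has norm $r^k\|q_\infty\|$. Hence we can fix $p$ so that the component $t$ of $q_p$ orthogonal to $V_k$ satisfies
$$\|t\|>r^k\|q_p\|/\sqrt2.$$

Put $J=D+2E+1$, $m=8pJ$ and $\mathbb R^d=\mathbb R^p\otimes\mathbb R^m$. Fix a unit vector $e\in\mathbb R^m$. For a Haar-distributed orthogonal matrix $U$, define
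$$S=U(S_p\otimes I)U^\top,\qquad G=U(G_p\otimes I)U^\top,\qquad b=a_{-1}U(e_1\otimes e).$$
The solution is $q=U(q_p\otimes e)$, and we take $x^0=0$. We give $b$ to the method. We answer an unrestricted query $(x,y)$ with the images of both $x$ and $y$ under $S$, $G$ and $G^\top$. These vectors determine $f(x,y)$ and both partial gradients.

Condition on the random seed of the method, and generate $U$ gradually. At each stage, $U$ has been revealed on a subspace $Y$, and the history depends only on what has been revealed. By invariance of Haar measure, the remaining part of $U$ is conditionally a uniform isometry from $Y^\perp$ onto $(UY)^\perp$. Initially, $Y=\operatorname{span}\{e_1\otimes e\}$.

Suppose that the method submits a vector $x\notin UY$. Normalize its component orthogonal to $UY$. The preimage of this unit vector under $U$ is uniform on the unit sphere of $Y^\perp$. We generate it by projecting a fresh standard Gaussian vector $\xi$ onto $Y^\perp$ and normalizing. This replaces $Y$ by $Y+\operatorname{span}\{\xi\}$, and now $U^\top x\in Y$. To answer the query, we apply the required operators to $U^\top x$, add the results to $Y$, and reveal $U$ on them. The output $\hat x$ is treated as one more submitted vector, with no answer.

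At most $J$ Gaussian vectors are needed, and we draw them in advance. Write them as $\xi_i=\sum_{l=1}^pe_l\otimes\xi_{il}$, and let $\Gamma\subset\mathbb R^m$ be the span of all the $\xi_{il}$. Define
$$X_j=(V_j\otimes e)+(\mathbb R^p\otimes\Gamma).$$
Every $X_j$ contains the Gaussian vectors, and initially $Y\subset X_1$. The operator $(S_p+G_p)\otimes I$ maps $X_j$ into $X_{j+1}$. The operators used in an unrestricted query map $X_j$ into $X_{j+n}$. Consequently, $U^\top\hat x\in X_k$.

The vector $\zeta=t\otimes P_{\Gamma^\perp}e$ is orthogonal to $X_k$, and $\langle\zeta,q_p\otimes e\rangle=\|\zeta\|^2$. Thus
$$\|\hat x-q\|\ge\|t\|\,\|P_{\Gamma^\perp}e\|.$$
By rotational invariance, $\mathbb E\|P_\Gamma e\|^2\le pJ/m=1/8$. Markov's inequality shows that $\|P_{\Gamma^\perp}e\|^2\ge1/2$ with probability at least $3/4$. On this event, $\|\hat x-q\|>r^k\|q\|/2$. Averaging over $U$, we find one problem on which this inequality holds with probability at least $3/4$. The assertion follows. $\square$

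The lemma extends to every larger dimension, finite or infinite: take $G=\delta I$ and $S=0$ on the additional coordinates. We can now prove the main theorem.

**Theorem 3.5.** *Let $0<\varepsilon\le1/144$, $\ell=\log(1/\varepsilon)$ and $\omega=\sqrt{1+L/c}$. Consider the inequalities*
$$\frac D\omega+E\ge a\,\frac c\delta\,\ell,\qquad D+E\ge a\sqrt{\frac L\delta}\,\ell.\tag{3.2}$$

*(i) There is an absolute constant $a_0$ such that, if (3.2) holds with $a=a_0$, a deterministic method solves all problems satisfying (A1)–(A4) to accuracy $\varepsilon$ with budget $(D,E)$. If $E=0$, condition (A4) is unnecessary.*

*(ii) If a randomized method solves all unconstrained quadratic problems satisfying (A1)–(A4), in a sufficiently large dimension, to accuracy $\varepsilon$ with budget $(D,E)$, then (3.2) holds with $a=1/18$.*

*Proof.* (i) Run $\lceil\log_2(1/\varepsilon)\rceil$ rounds of the ICSA, each starting from the previous output. If $D/\omega\ge a_0c\ell/(2\delta)$, use the plain mode. Theorem 3.3(i) shows that the budget suffices when $a_0$ is large enough.

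Otherwise, $E\ge a_0c\ell/(2\delta)$ and $D+E\ge a_0\sqrt{L/\delta}\,\ell$. In this case use the corrected mode, spending spare unrestricted queries on diagonal points. Theorem 3.3(ii) completes this part.

(ii) Put $\beta=\sqrt{c^2-\delta^2}$ and $n=\max\{1,\lfloor\sqrt{L/(2c)}\rfloor\}$. Then $n\ge\omega/3$. Define
$$\mathsf s(z)=\frac\beta2\big[n^2(2-z-z^{-1})-(2-z^n-z^{-n})\big],\qquad\mathsf g(z)=\delta+\frac\beta2(z^n-z^{-n}).\tag{3.3}$$
On the unit circle, $|1-z^n|\le n|1-z|$, so $\mathsf s\ge0$. If $n=1$, then $\mathsf s=0$. Otherwise, $\mathsf s\le2\beta n^2\le L$. Also, $\operatorname{Re}\mathsf g=\delta$ and $|\mathsf g|\le c$. Thus the problems in Lemma 3.4 satisfy (A1)–(A4).

The terms $z^{-n}$ cancel in the sum:
$$(\mathsf s+\mathsf g)(z)=\delta-\frac{\beta n^2}2\,\frac{(1-z)^2}z-\beta(1-z^n).$$
This function equals $\delta$ at $1$ and tends to $-\infty$ as $z\downarrow0$. It therefore has a root $r\in(0,1)$, and this root satisfies $r^n\ge1-\delta/\beta$. Since $c\ge2\delta$, we obtain
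$$r>\frac25,\qquad n\log\frac1r\le\frac\delta{\beta-\delta}\le\frac{3\delta}c.\tag{3.4}$$
Lemma 3.4 gives $r^{D+nE}<5\varepsilon$. Hence
$$\frac D\omega+E\ge\frac13\Big(\frac Dn+E\Big)\ge\frac c{9\delta}\log\frac1{5\varepsilon}\ge\frac c{18\delta}\,\ell.$$

If $L<\delta$, this also proves the second inequality in (3.2). If $L\ge\delta$, use the classical instance
$$\mathsf s(z)=\tfrac L4(2-z-z^{-1}),\qquad\mathsf g(z)=\delta,\qquad n=1.\tag{3.5}$$
Its root satisfies $(1-r)^2/r=4\delta/L$. Therefore $r>1/6$ and $\log(1/r)\le(1-r)/\sqrt r=2\sqrt{\delta/L}$. Lemma 3.4 gives $r^{D+E}<12\varepsilon$, and so $D+E\ge\frac14\sqrt{L/\delta}\,\ell$. $\square$

**Remark 3.6.** In (3.3), each of $S$ and $G$ can advance by $n$ coordinates, while $S+G$ advances by only one. This cancellation is the information lost on the diagonal.

Theorem 3.5 exhibits a threshold. If $E\le c\ell/(36\delta)$, then $D\ge c\omega\ell/(36\delta)$, which is the order needed with no unrestricted queries at all. A sufficiently large constant multiple of $c\ell/\delta$ unrestricted queries gives the optimal total cost.

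Taking $T_j=I$ shows that the diagonal lower bound applies to the algorithms of [11, 19], for every choice of their parameters.

The next result shows that, asymptotically, smoothness can replace (A4).

**Corollary 3.7.** *(i) Suppose that (A1)–(A3) hold and that $g$ is continuously differentiable near $(q,q)$. There is a deterministic method whose iterates reach every relative error $\varepsilon\le1/2$ within*
$$O\big((c/\delta+\sqrt{L/\delta})\log(1/\varepsilon)\big)+K_0$$
*queries. Here $K_0$ depends on the problem and the starting point, but not on $\varepsilon$.*

*(ii) Let $H$ be infinite-dimensional. For every deterministic diagonal method started at $0$, there is a single unconstrained quadratic problem satisfying (A1)–(A4), with $q\ne0$, such that the output after $N$ queries satisfies*
$$\|\hat x_N-q\|\ge e^{-9\delta(N+1)/(c\omega)}\|q\|\qquad\text{for all }N.$$

*Proof.* (i) Integration along segments gives
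$$f(x,y)+f(y,x)=\int_0^1\langle g(x,y_t)-g(y,y_t),y-x\rangle\,dt,\qquad y_t=x+t(y-x).$$
Letting $x\to y=q$ along a line and using (A1), we see that the partial derivative $D_1g(q,q)$ is $\delta$-strongly monotone. By continuity of $Dg$, condition (A4) holds in a ball around $q$, with $\delta/2$ in place of $\delta$.

A round of the ICSA is a fixed finite composition of Lipschitz operations. If it starts at $q$, all its query points and all $z_k,y_k,u_k$ equal $q$. Hence these points remain in that ball when the starting point is sufficiently close to $q$. The corrected mode, run with $\delta/2$, then halves the distance to $q$.

To obtain global convergence, put $\Lambda=c+L$ and $\rho(x)=\|x-P_C(x-F(x)/\Lambda)\|$. Nonexpansiveness of $P_C$ gives $\rho(x)\le3\|x-q\|$. Adding the projection inequality to the variational inequality for $q$ gives $\delta\|x-q\|\le2\Lambda\rho(x)$. Thus $J=\lceil\log_2(12\Lambda/\delta)\rceil$ rounds that each halve the distance to $q$ reduce $\rho$ by a factor of at least two.

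Repeat the following cycle. Run $J$ corrected rounds, and accept the result if $\rho$ has been halved. Otherwise run $J$ plain rounds from the previous point. Every cycle halves $\rho$, so the iterates converge to $q$. Eventually all corrected rounds halve the distance and are accepted. This proves (i).

(ii) Use (3.3) in an orthonormal sequence $e_1,e_2,\dots$ chosen as the method runs. Put $G=\delta I$ and $S=0$ on the orthogonal complement of this sequence. Fix $e_1$ in advance. When the $t$-th query is submitted, choose $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all queries and outputs produced so far.

All later basis vectors will also be orthogonal to this query. Its answer therefore depends only on the query and on $e_1,\dots,e_{t+1}$, so the construction is consistent. The output $\hat x_N$ is orthogonal to $e_j$ for $j\ge N+2$. By (2.2), $\|\hat x_N-q\|\ge r^{N+1}\|q\|$. Now apply (3.4) and $n\ge\omega/3$. $\square$

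We finish this section by returning to the constraints of [11]. Weights $\sigma_j(x)\ge0$ with $\sum_j\sigma_j(x)=1$ that are $\lambda$-regular in the sense of that paper satisfy
$$\sum_j\sigma_j(x)\|x-T_jx\|^2\ge\lambda\max_j\|x-T_jx\|^2.$$

**Corollary 3.8.** *Let $C=\bigcap_{j=1}^M\operatorname{Fix}T_j\ne\emptyset$, where the $T_j$ are quasi-nonexpansive, and let the weights be $\lambda$-regular. Suppose that, for a known constant $\chi$,*
$$\operatorname{dist}(x,C)\le\chi\max_j\|x-T_jx\|,\qquad x\in H.$$
*For every $\eta>0$, the method of Theorem 3.5(i) can be implemented with finitely many evaluations of the $T_j$ in place of projections onto $C$. It has the same budget $(D,E)$ and returns $\hat x$ with $\|\hat x-q\|\le\varepsilon\|x^0-q\|+\eta$.*

*Proof.* The method is a fixed finite composition of operations with known Lipschitz constants. It therefore suffices to compute each projection $P_Cv$ to a prescribed accuracy. We use Haugazeau's construction [3].

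Put $u_0=v$ and $\rho_i=\sum_j\sigma_j(u_i)\|u_i-T_ju_i\|^2$. Let $u_{i+1}$ be the projection of $v$ onto the intersection of
$$H_i=\Big\{z:\Big\langle\sum_j\sigma_j(u_i)(u_i-T_ju_i),u_i-z\Big\rangle\ge\frac{\rho_i}2\Big\}\quad\text{and}\quad Q_i=\{z:\langle v-u_i,z-u_i\rangle\le0\}.$$
Quasi-nonexpansiveness gives $C\subset H_i$, and induction gives $C\subset Q_i$. Since $u_{i+1}\in H_i$, convexity of the squared norm yields
$$\|u_{i+1}-u_i\|^2\ge\frac{\rho_i}4\ge\frac\lambda{4\chi^2}\operatorname{dist}(u_i,C)^2.$$

Assume that $d=\operatorname{dist}(v,C)>0$, and put $\epsilon_i=d^2-\|u_i-v\|^2$. Since $P_Cv$ and $u_{i+1}$ belong to $Q_i$,
$$\|u_i-P_Cv\|^2\le\epsilon_i\le2d\operatorname{dist}(u_i,C),\qquad\epsilon_{i+1}\le\epsilon_i-\|u_{i+1}-u_i\|^2.$$
Hence $\epsilon_{i+1}\le\epsilon_i-\lambda\epsilon_i^2/(16\chi^2d^2)$, which implies $\epsilon_i\le16\chi^2d^2/(\lambda i)$. The bound $d\le\chi\max_j\|v-T_jv\|$ now determines a sufficient number of steps. $\square$

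## 4. An Example with an Almost Quadratic Gap

In Section 3, the interaction $G$ was bounded in norm. The gap becomes larger when $G$ is instead bounded relative to the curvature $S$.

Let $\kappa\ge17$ and $\tau\ge1$. Put $P=\delta I+S$ and $\|u\|_P^2=\langle Pu,u\rangle$. Let $\mathcal Q(\kappa,\tau)$ be the class of unconstrained quadratic problems such that, for all $u,v$,
$$\langle Gu,u\rangle\ge\delta\|u\|^2,\qquad\|G+S\|\le\kappa\delta,\qquad|\langle Gu,v\rangle|\le\tau\|u\|_P\|v\|_P.$$
Thus $\kappa$ bounds the ratio of the Lipschitz constant to the monotonicity constant in the assumptions of [11].

**Theorem 4.1.** *Let $0<\varepsilon\le1/144$ and $\ell=\log(1/\varepsilon)$. The following statements hold for $\mathcal Q(\kappa,\tau)$. The lower bounds apply to randomized methods in sufficiently large dimensions.*

*(i) With diagonal queries only, at least $\frac1{20}\kappa^{\tau/(\tau+1)}\ell$ queries are necessary, and $O(\kappa\ell)$ suffice.*

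*(ii) With unrestricted queries, $\Omega(\sqrt\kappa\,\ell)$ are necessary, and $O(\tau\sqrt\kappa\log(\kappa/\varepsilon))$ suffice.*

*In particular, for $\tau=\log\kappa$, the diagonal complexity is $\Theta(\kappa\ell)$, while the unrestricted complexity is $O(\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$.*

*Proof.* (i) For the upper bound, apply Theorem 3.3(i) to the bifunction $\langle F(x),y-x\rangle$, with $c=\kappa\delta$ and $L=0$.

For the lower bound, define
$$\mathsf t(z)=\frac{(\kappa-1)\delta}4(1-z^{-1})(1-z)^{1/\tau}.$$
Its coefficients are absolutely summable, and it contains no power below $z^{-1}$. Put
$$\mathsf s(z)=\tfrac12\big(\mathsf t(z)+\mathsf t(z^{-1})\big),\qquad\mathsf g(z)=\delta+\tfrac12\big(\mathsf t(z)-\mathsf t(z^{-1})\big).$$

On the unit circle, $|\mathsf t|\le(\kappa-1)\delta$ and $|\arg\mathsf t|\le\frac\pi2(1-1/\tau)$. Hence $\mathsf s=\operatorname{Re}\mathsf t\ge0$ and
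$$|\operatorname{Im}\mathsf t|\le\cot\big(\tfrac\pi{2\tau}\big)\,\mathsf s\le\tau\mathsf s.$$
It follows that $\operatorname{Re}\mathsf g=\delta$ and $|\mathsf g|\le\tau(\delta+\mathsf s)$. By (2.1) and the Cauchy–Schwarz inequality, the problems in Lemma 3.4 belong to $\mathcal Q(\kappa,\tau)$.

The sum $\mathsf s+\mathsf g=\delta+\mathsf t$ has a root $r\in(0,1)$ with $(1-r)^{1+1/\tau}=4r/(\kappa-1)$. Therefore $r\ge1/2$ and
$$\log(1/r)\le2(1-r)\le10\kappa^{-\tau/(\tau+1)}.$$
Lemma 3.4 with $E=0$ gives $r^D<4\varepsilon$, which proves the lower bound.

(ii) The lower bound follows from (3.5) with $L=(\kappa-1)\delta$.

For the upper bound, we precondition by the symmetric operator $P$, as in [26]. Since $\delta I\le P\le\kappa\delta I$, Chebyshev approximation gives a polynomial $p$ of degree less than $\lceil\sqrt\kappa\rceil$ such that $|1-tp(t)|\le1/2$ on $[\delta,\kappa\delta]$. Then $W=p(P)^{-1}$ satisfies $\frac23P\le W\le2P$.

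We have
$$\langle(G+S)u,u\rangle\ge\|u\|_P^2,\qquad|\langle(G+S)u,v\rangle|\le(\tau+1)\|u\|_P\|v\|_P.$$
Thus, in the inner product $\langle W\cdot,\cdot\rangle$, the operator $p(P)F$ is $\frac12$-strongly monotone and $3\tau$-Lipschitz. Apply the plain mode in this inner product to $\langle F(x),y-x\rangle$. There are no constraints, so the algorithm only forms linear combinations and evaluates $p(P)F$.

After $O(\tau\log(\kappa/\varepsilon))$ evaluations, the relative error in the $W$-norm is at most $\varepsilon/\sqrt{3\kappa}$. The relative error in the original norm is then at most $\varepsilon$. Since $Sy=g(0,y)-g(0,0)$, each evaluation costs $O(\sqrt\kappa)$ unrestricted queries.

Finally, $\kappa^{\tau/(\tau+1)}\ge\kappa/e$ when $\tau=\log\kappa$. $\square$

**Remark 4.2.** The diagonal bound $O(\kappa\ell)$ holds whenever $F$ is $\delta$-strongly monotone and $\kappa\delta$-Lipschitz. The unrestricted bound $\Omega(\sqrt\kappa\,\ell)$ already holds for quadratic minimization. Up to logarithms, the gap in Theorem 4.1 is therefore the largest possible for any class of such problems that contains quadratic minimization with condition number $\kappa$.

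The examples rely on $G$ being nonsymmetric. In the experiments of [11], $G$ is symmetric, and the problem reduces to convex minimization. Also, for the Nikaido–Isoda bifunction of an $N$-player game, $N$ diagonal queries determine one value of $g$. For such bifunctions, evaluating $g$ off the diagonal can save at most a factor $N$.

## 5. Conclusion

A smooth strongly monotone equilibrium problem has the same solution as its diagonal variational inequality, but it can be polynomially easier to solve. Under (A1)–(A3), inertia reduces the diagonal cost to order $\delta^{-1}(c+\sqrt{cL})\log(1/\varepsilon)$, and no diagonal method does better in high dimensions. Under (A4), Theorem 3.5 determines up to absolute constants how many off-diagonal queries are needed to pass this barrier, and how much they save.

These results count queries to the bifunction. They do not establish optimal numbers of evaluations of the mappings $T_j$. The constants have not been optimized, and no numerical experiments are reported. It remains open to remove the logarithmic gap in Theorem 4.1(ii) for $\tau=\log\kappa$, and to determine how the separation depends on the number of players in a game.
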